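# Must Consistent Inference Minimize Something? Rank Rules for Linear Inverse Problems on Ordered Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability distribution on finitely many linearly ordered cells is to be selected, without a prior guess, from a set defined by linear constraints. We determine all selection rules that are consistent in Csiszár's sense, continuous, and unaffected by splitting a cell in known proportions. They are parametrized by the strictly convex integrable functions on $(0,1)$. Each selects the feasible distribution that beats every other one in the two-sample rank comparison with that score function. On six or more cells, none of these rules minimizes any function. All of them are stable in Kolmogorov distance, uniformly in the number $n$ of cells. In contrast, every continuous rule that does minimize a function changes its selection by at least $1/9$ in that distance under some $\ell_1$-perturbation of the feasible set of size $O(1/\log n)$. Maximum entropy shows that this order cannot be improved.

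*Key words and phrases.* Linear constraints, logically consistent inference, maximum entropy, nontransitivity, rank scores, representation independence, selection rule.

## 1. Introduction

When an unknown distribution is only known to satisfy some linear constraints, one usually selects the feasible distribution that minimizes a suitable function, such as negative entropy. Csiszár (1991) studied this practice without assuming that anything is minimized. His objects were arbitrary rules for selecting an element from each feasible set, and minimization came out as a consequence of his postulates of regularity and locality. This framework makes it possible to ask the opposite question. Is there a natural requirement that some logically consistent rule meets, but no minimization rule does? We show that, among continuous rules, there are two, and that both concern the discretization of the problem.

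As a typical example, suppose that the distribution of a lifetime is to be inferred from a few expectations. The time axis is divided into $n$ intervals, called cells, and the distribution is represented by a probability vector $\mathbf v$ with

$$\sum_{j=1}^n a_{ij}v_j=b_i,\qquad i=1,\dots,k. \tag{1.1}$$

The cells are chosen by the analyst. If one of them is cut in two, nothing has been learned about the original cells, yet the maximum entropy solution generally changes. The usual remedy is to measure entropy relative to a prior guess [Jaynes (1968)]. We ask whether the dependence on the cells can be removed when there is no prior guess and only their order is given.

It can, and Theorem 1 describes all consistent and continuous ways of doing so. The rules that emerge are built from the scores of nonparametric statistics: the scores of the Mood, Klotz and log-rank tests are among those permitted. By Theorem 2, each of these rules has cyclic preferences on six cells, so none of them minimizes a function. Theorem 3 concerns the second requirement, that small errors in the feasible set should have small effects on the inferred distribution function, however fine the cells are. Our rules have this property. No continuous minimization rule has it, even if the function to be minimized is chosen freely for each $n$. Theorem 4 singles out a one-parameter family by a further postulate.

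The postulates are given in Section 2 and the results in Section 3. Section 4 contains five lemmas, from which the theorems are derived in Section 5.

We now turn to earlier work. Shore and Johnson (1980) assumed minimization, while Paris and Vencovská (1990), like Csiszár, derived it. Trésor, van de Laar and de Vries (2026) arrive at $I$-divergence, and hence at inference relative to a prior guess, from invariance under reformulations that include coarse-graining.

For unordered cells and no prior guess, the known results are largely negative. Paris (1994) showed that a single-valued rule cannot be independent of the representation, and Halpern and Koller (2004) found severe restrictions for set-valued rules. Jaeger (1998) studied representation-independent set-valued rules, at the expense of consistency and continuity. For ordered cells, our rules retain single values, consistency and continuity together. We know of no earlier construction or characterization of such rules.

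Several ingredients are borrowed. Choice from convex sets without a transitive preference is familiar in economics, and our existence proof follows the usual argument there [cf. Sonnenschein (1971); see also Fishburn (1984)]. The nonnegativity in Lemma 1 was shown for smooth scores by Bayraktar and Zhang (2016, Remark 3.4) in a study of rank-based games. For quadratic scores, the quantity in that lemma is a multiple of the two-sample distance of Lehmann (1951). Theorem 2 uses the paradox of Steinhaus and Trybuła (1959), and the lower bound in Theorem 3 adapts the principle that dyadic trees obstruct uniform convexity [cf. Enflo (1972)].

## 2. Preliminaries, postulates

Let $S_n$ be the set of probability vectors in $R^n$, let $\Delta_n$ consist of those with positive components, and let $T_n$ be the space of vectors with component sum 0. The partial sums of $\mathbf v\in S_n$ are denoted by $V_i=v_1+\dots+v_i$, with $V_0=0$. The function $F_{\mathbf v}$ on $[0,n]$ is the linear interpolation of $i\mapsto V_i$. We use the Kolmogorov distance and the $\ell_1$-norm,

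$$d(\mathbf v,\mathbf w)=\max_i|V_i-W_i|,\qquad \|\mathbf v-\mathbf w\|=\sum_i|v_i-w_i|.$$

The corresponding Hausdorff distances of sets are $d_H$ and $\rho_H$. Clearly $d_H\le\rho_H$.

Let $\mathscr L_n$ be the family of nonvoid subsets of $S_n$ defined by constraints of form (1.1). Its one-dimensional members are called *chords*.

**Definition 1.** A *selection rule* assigns to every $L\in\mathscr L_n$, for every $n$, an element $\Pi(L)\in L$. It is *generated on $S_n$* by a real function $\Phi$ if $\Pi(L)$ is the unique minimizer of $\Phi$ on $L$, for every $L\in\mathscr L_n$.

**Definition 2.** A selection rule is *consistent* if $L'\subset L$ and $\Pi(L)\in L'$ imply $\Pi(L')=\Pi(L)$. It is *continuous* if, for each $n$, its restriction to the members of $\mathscr L_n$ of any one dimension is continuous in Hausdorff distance.

These are two of Csiszár's three regularity axioms, adapted to the closed simplex. The third, distinctness, is not assumed. The same terms apply to rules defined for a single $n$.

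**Definition 3.** A *splitting* is a map $K:S_n\to S_{n+1}$ of form

$$K\mathbf v=(v_1,\dots,v_{i-1},\theta v_i,(1-\theta)v_i,v_{i+1},\dots,v_n),\qquad 0\le\theta\le1.$$

A selection rule is *invariant* if $\Pi(KL)=K\Pi(L)$ for every $L\in\mathscr L_n$ and every splitting $K$.

Splittings are order-preserving versions of the Markov embeddings of Čencov (1982). The set $KL$ carries the same information as $L$ about the old cells, and it also specifies how cell $i$ is divided. The values $\theta=0,1$ insert a cell known to be empty.

For a consistent rule, invariance also covers splitting in unknown proportions. Indeed, let $M$ merge two adjacent cells. Then $\Pi(M^{-1}L)$ belongs to $KL\subset M^{-1}L$ for some $\theta$. Hence it equals $K\Pi(L)$, and so $M\Pi(M^{-1}L)=\Pi(L)$. This also shows why the order of the cells is needed. A permutation-symmetric rule would select the uniform distribution from both $S_2$ and $S_3$, contrary to the last identity.

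**Definition 4.** A *score function* is a strictly convex, integrable function $J$ on $(0,1)$. It is extended to 0 and 1 by its limits, which may be $+\infty$. The *scores* of the cells under $\mathbf v\in S_n$ are

$$s_i(\mathbf v)=\int_0^1J(V_{i-1}+tv_i)\,dt.$$

With the convention $0\cdot\infty=0$, set

$$R(\mathbf v,\mathbf w)=\sum_i w_is_i(\mathbf v)-\sum_i v_is_i(\mathbf v)=\int J(F_{\mathbf v})\,dF_{\mathbf w}-\int_0^1J(t)\,dt. \tag{2.1}$$

The *rank rule* $\Pi_J$ selects from a nonvoid closed convex set $C\subset S_n$ the element $\mathbf v$ for which

$$R(\mathbf v,\mathbf w)\le0\quad\text{for all }\mathbf w\in C. \tag{2.2}$$

We will see that there is exactly one such element. Since $J$ is bounded below, $R$ takes values in $(-\infty,\infty]$.

If $s_i(\mathbf v)$ were replaced by $-\log v_i$, condition (2.2) would describe the maximum entropy solution: no feasible distribution is more surprising to $\mathbf v$, on average, than $\mathbf v$ itself. A rank rule measures surprise by the quantile of an outcome instead of its probability.

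We also need the finite, antisymmetric quantity

$$D(\mathbf v,\mathbf w)=\sum_i(v_i-w_i)s_i(\mathbf m)=2R(\mathbf m,\mathbf v),\qquad \mathbf m=\tfrac12(\mathbf v+\mathbf w). \tag{2.3}$$

This is the population value of the two-sample linear rank statistic with score function $J$ [Chernoff and Savage (1958)], for equal sample sizes and with scores averaged over ties.

**Example 1.** Mood's score function is $J(t)=(t-\frac12)^2$. Integration by parts shows that the convex function

$$\mathbf w\mapsto\int(F_{\mathbf w}-\tfrac12)^2\,dF_{\mathbf v}$$

has derivative $-R(\mathbf v,\mathbf w)$ at $\mathbf v$ in the direction $\mathbf w-\mathbf v$. Thus (2.2) says that $\mathbf v$ solves a least squares problem whose weights are supplied by $\mathbf v$ itself.

**Example 2.** Let $X$ have a continuous distribution function $F$, and partition its range into intervals of positive probabilities $v_i$. The conditional mean $a_i$ of $J(F(X))$ on the $i$th interval equals $s_i(\mathbf v)$. Therefore $\Pi_J$ selects $\mathbf v$ under the single constraint $\sum a_iw_i=\sum a_iv_i$, whatever the partition.

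For the Savage (log-rank) function $J(t)=-\log(1-t)$ and standard exponential $X$, we have $J(F(X))=X$. For the Klotz function, the square of the standard normal quantile function, and standard normal $X$, we have $J(F(X))=X^2$. In this sense, constraints on the mean and on the second moment lead to the exponential and normal laws without any reference measure.

Our last postulate says that if the probability of the first cell is known, the remaining cells may be treated as a problem in their own right.

**Definition 5.** A selection rule is *truncation-invariant* if $\Pi(U_cL)=U_c\Pi(L)$ for every $L$ and $0<c<1$, where $U_c\mathbf v=(c,(1-c)\mathbf v)$.

## 3. Statement of results

**Theorem 1.** (i) *For every score function $J$, the rank rule $\Pi_J$ is well defined, consistent, continuous and invariant. Moreover, $\Pi_J(C)$ is the unique $\mathbf v\in C$ such that $D(\mathbf v,\mathbf w)>0$ for all $\mathbf w\ne\mathbf v$ in $C$.*

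(ii) *Every consistent, continuous and invariant selection rule equals $\Pi_J$ for some score function $J$.*

(iii) *Two score functions $J,\tilde J$ give the same selection rule if and only if $\tilde J=aJ+b$ with $a>0$.*

**Remarks.** (i) If $L$ constrains the first $k$ cells and the remaining cells separately, then (2.2) splits into two conditions, each involving one group only. Thus rank rules satisfy Csiszár's locality axiom for these particular partitions of the cells.

(ii) Invariance has a price. By strict convexity, an inner cell of positive probability has a smaller score than one of the two extreme cells. Hence, in the absence of constraints, $\Pi_J$ puts all mass on the extreme cells. By Theorem 1(ii), our postulates are therefore incompatible with the wish to infer positive probabilities whenever possible. This is why we work on $S_n$ instead of $\Delta_n$.

**Theorem 2.** *Let $\Pi$ be consistent, continuous and invariant, and let $n\ge6$. There are distinct $\mathbf u,\mathbf v,\mathbf w\in S_n$ such that the segments joining them are chords and*

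$$\Pi([\mathbf u,\mathbf v])=\mathbf u,\qquad \Pi([\mathbf v,\mathbf w])=\mathbf v,\qquad \Pi([\mathbf w,\mathbf u])=\mathbf w.$$

*In particular, $\Pi$ is not generated on $S_n$ by any function.*

Minimization rules are automatically consistent, so no continuous rule generated by functions is invariant. Part (ii) of the next theorem assumes no invariance at all.

**Theorem 3.** (i) *For every score function $J$ and $\varepsilon>0$ there is a $\delta>0$, not depending on $n$, such that $d(\Pi_J(C),\Pi_J(C'))\le\varepsilon$ for all nonvoid closed convex $C,C'\subset S_n$ with $d_H(C,C')\le\delta$. For Mood's score function,*

$$d(\Pi_J(C),\Pi_J(C'))\le\bigl(3\,d_H(C,C')\bigr)^{1/3}. \tag{3.1}$$

(ii) *There is an absolute constant $c$ with the following property. If $n\ge2$ and $\Pi$ is a continuous selection rule on $\mathscr L_n$ generated by a function, then there are $L,L'\in\mathscr L_n$ with*

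$$\rho_H(L,L')\le\frac c{\log n},\qquad d(\Pi(L),\Pi(L'))\ge\frac19.$$

(iii) *The order $1/\log n$ is best possible: if $\rho_H(L,L')\le\delta\le1/2$, the maximum entropy rule satisfies*

$$\|\Pi(L)-\Pi(L')\|\le\delta+2\sqrt{\delta\log(n/\delta)}.$$

Part (iii) follows from standard inequalities and is included for comparison. Maximum entropy tolerates $\ell_1$-perturbations of as large an order as any continuous minimization rule, but its tolerance tends to zero as the cells are refined. That of a rank rule does not.

**Theorem 4.** *A selection rule is consistent, continuous, invariant and truncation-invariant if and only if it is the rank rule of*

$$J_0(t)=-\log(1-t)\qquad\text{or of}\qquad J_\alpha(t)=\frac{(1-t)^\alpha}{\alpha(\alpha-1)},\quad \alpha>-1,\ \alpha\ne0,1.$$

For $\alpha<1$, these are quantile functions of generalized Pareto laws, up to location and scale. By Example 2, the corresponding rules recover those laws from a constraint on the mean.

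## 4. Basic lemmas

For a score function $J$ and $0\le r\le1$, put

$$\omega(r)=\inf_{0\le a\le1-r}\iint_{a<x<y<a+r}\bigl(J'(y)-J'(x)\bigr)\,dx\,dy.$$

This function is nondecreasing. It is positive for $r>0$, because $J'$ is strictly increasing and every $[a,a+r]$ contains an interval of a fixed finite partition of mesh at most $r/2$.

**Lemma 1.** *For all $\mathbf v,\mathbf w\in S_n$,*

$$R(\mathbf v,\mathbf w)+R(\mathbf w,\mathbf v)\ge\omega(d(\mathbf v,\mathbf w)).$$

**Proof.** Write $F=F_{\mathbf v}$ and $G=F_{\mathbf w}$. We may assume that the left side is finite. Then $J(F)$ and $J(G)$ are integrable with respect to both $dF$ and $dG$, and the left side equals

$$\int\bigl(J(G)-J(F)\bigr)(dF-dG). \tag{4.1}$$

The set $\{F\ne G\}$ is a finite union of disjoint open intervals. Let $I$ be one of them; by symmetry, suppose that $F<G$ on $I$. The monotone curve $(x,y)=(F(t),G(t))$, $t\in I$, and the diagonal enclose a region $B\subset\{x<y\}$. Integrating over its vertical and horizontal sections, respectively, gives

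$$\iint_BJ'(y)\,dx\,dy=\int_I\bigl(J(G)-J(F)\bigr)dF,\qquad \iint_BJ'(x)\,dx\,dy=\int_I\bigl(J(G)-J(F)\bigr)dG.$$

Both integrals converge absolutely, since $\int_x^y|J'|\le J(x)+J(y)-2\inf J$. Thus $I$ contributes $\iint_B(J'(y)-J'(x))\,dx\,dy\ge0$ to (4.1).

If $I$ contains a point $t$ where $|F-G|$ is maximal, then $B$ contains the triangle $F(t)<x<y<G(t)$. The contribution of this interval is at least $\omega(d(\mathbf v,\mathbf w))$. □

**Lemma 2.** *Every nonvoid closed convex $C\subset S_n$ contains exactly one $\mathbf v$ satisfying (2.2). For this $\mathbf v$,*

$$D(\mathbf v,\mathbf w)\ge2\,\omega\bigl(\tfrac12d(\mathbf v,\mathbf w)\bigr),\qquad \mathbf w\in C. \tag{4.2}$$

**Proof.** We use Lemma 1 of Fan (1961): compact sets $A_{\mathbf w}$, $\mathbf w\in C$, have a common point if the convex hull of any $\mathbf w^1,\dots,\mathbf w^k\in C$ is covered by $A_{\mathbf w^1},\dots,A_{\mathbf w^k}$.

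Take $A_{\mathbf w}=\{\mathbf v\in C:R(\mathbf v,\mathbf w)\le0\}$. These sets are compact, since the scores are lower semicontinuous by Fatou's lemma. If $\mathbf v=\sum\lambda_j\mathbf w^j$ is a convex combination, then $\sum\lambda_jR(\mathbf v,\mathbf w^j)=R(\mathbf v,\mathbf v)=0$, so $\mathbf v\in A_{\mathbf w^j}$ for some $j$. Hence (2.2) has a solution $\mathbf v$.

For $\mathbf m=\frac12(\mathbf v+\mathbf w)$ we have $R(\mathbf v,\mathbf m)\le0$. Lemma 1 then gives $R(\mathbf m,\mathbf v)\ge\omega(d(\mathbf v,\mathbf m))$, which is (4.2). Uniqueness follows because $D$ is antisymmetric. □

Now let $\Pi$ be any continuous selection rule. For $\mathbf v\in\Delta_n$ and nonzero $\mathbf h\in T_n$, write the point selected from the chord through $\mathbf v$ with direction $\mathbf h$ as

$$\mathbf v+\tau(\mathbf v,\mathbf h)\,\mathbf h.$$

The chord depends continuously on $(\mathbf v,\mathbf h)$, so $\tau$ is continuous. Also $\tau(\mathbf v,\lambda\mathbf h)=\tau(\mathbf v,\mathbf h)/\lambda$ for $\lambda\neq0$.

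**Lemma 3.** *If $\Pi$ is consistent and continuous, $n\ge4$ and $\mathbf v\in\Delta_n$, then $\{\mathbf h:\tau(\mathbf v,\mathbf h)>0\}$ is open and convex.*

**Proof.** Let $Z$ be the closed set consisting of $\mathbf 0$ and the zeros of $\tau(\mathbf v,\cdot)$. For a linear subspace $Y\subset T_n$, put

$$\mathbf p(Y)=\Pi\bigl((\mathbf v+Y)\cap S_n\bigr)-\mathbf v.$$

This is continuous on the subspaces of any fixed dimension. By consistency, either $\mathbf p(Y)=\mathbf 0$ and $Y\subset Z$, or $\mathbf p(Y)\neq\mathbf 0$ and $\tau(\mathbf v,\mathbf p(Y))=1$.

First we show that $Z$ is a union of hyperplanes of $T_n$, by the rotation argument of Csiszár (1991, Lemma 1). Let $Y\subset Z$ have codimension at least 2. Choose $\mathbf e,\mathbf e'$ independent modulo $Y$, and put $\mathbf e_\phi=\mathbf e\cos\phi+\mathbf e'\sin\phi$. Modulo $Y$,

$$\mathbf p(Y+R\mathbf e_\phi)=\gamma(\phi)\mathbf e_\phi,$$

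where $\gamma$ is continuous and $\gamma(\pi)=-\gamma(0)$. At a zero of $\gamma$, this vector lies in $Y\subset Z$, and hence $Y+R\mathbf e_\phi\subset Z$. By repetition, every subspace contained in $Z$ extends to a hyperplane contained in $Z$. As $Z$ is closed under scalar multiplication, the claim follows.

Each component of $T_n\setminus Z$ lies on one side of every such hyperplane, so it is an open convex cone. The sign of $\tau$ is constant on it. It remains to exclude two distinct components $Q_1,Q_2$ on which $\tau>0$.

Since $\dim T_n\ge3$, the pairs $(\mathbf h,\mathbf h')$ with $\mathbf h\in Q_i$ and $\mathbf h'\notin R\mathbf h$ form a connected set. Thus the two-dimensional subspaces that meet $Q_i$ form a connected family. Some such subspace meets both $Q_1$ and $Q_2$. Therefore $\mathbf p$ maps both families into a single component $Q_0$, on which $\tau>0$.

We may suppose that $Q_0\ne Q_1$. For $\mathbf h\in Q_1$, the line $R\mathbf h$ misses the open convex set $Q_0$, so it lies in a hyperplane that misses $Q_0$. This hyperplane contains a two-dimensional subspace $Y\ni\mathbf h$. But $\mathbf p(Y)\in Y\cap Q_0$, a contradiction. □

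The next lemma produces the convexity of $J$. Its device of offsetting a change in one place by a change elsewhere resembles that of Debreu and Koopmans (1982). We write $\Psi[x,y]=(\Psi(y)-\Psi(x))/(y-x)$.

**Lemma 4.** *Let $\Psi:[0,1]\to R$ vanish at 0 and 1 and be bounded on compact subsets of $(0,1)$. For $\mathbf v\in\Delta_n$, put*

$$R_\Psi(\mathbf v,\mathbf w)=\sum_i(w_i-v_i)\Psi[V_{i-1},V_i]=\sum_iw_i\Psi[V_{i-1},V_i].$$

*Suppose that for every $n$ and all distinct $\mathbf v,\mathbf w\in\Delta_n$,*

$$\max\bigl(R_\Psi(\mathbf v,\mathbf w),R_\Psi(\mathbf w,\mathbf v)\bigr)>0. \tag{4.3}$$

*Then $\Psi$ is differentiable on $(0,1)$, and $\Psi'$ is strictly convex.*

**Proof.** *Step 1: a lower bound on slopes.* Let $r>0$ and $2r\le x<y\le1-2r$, and let $M$ bound $|\Psi|$ on $[r,1-r]$. Take $\mathbf v,\mathbf w\in\Delta_4$ with partial sums $(x,y,1-r,1)$ and $(r,x,y,1)$.

In each of $R_\Psi(\mathbf v,\mathbf w)$ and $R_\Psi(\mathbf w,\mathbf v)$, the slope $\Psi[x,y]$ has weight at least $r$, and the other slopes are at most $2M/r$. So (4.3) gives $\Psi[x,y]\ge-2M/r^2$. Thus $\Psi$ is locally the sum of a monotone and a linear function, and it is differentiable almost everywhere.

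*Step 2: continuity.* For $a<x<b$, define

$$g_{ab}(x)=\Psi[a,x]-\Psi[x,b]=\frac{(b-a)(\Psi(x)-l(x))}{(x-a)(b-x)}, \tag{4.4}$$

where $l$ is the linear function agreeing with $\Psi$ at $a$ and $b$. Suppose that $\mathbf w$ arises from $\mathbf v$ by moving one partial sum from $x$ to $y$, between its neighbours $a$ and $b$. Then

$$R_\Psi(\mathbf v,\mathbf w)=(y-x)g_{ab}(x),\qquad R_\Psi(\mathbf w,\mathbf v)=(x-y)g_{ab}(y).$$

By (4.3), $g_{ab}$ has at most one zero.

For simultaneous moves in disjoint intervals, these expressions add. Let $g=g_{ab}$, and let $\tilde g$ belong to an interval disjoint from $[a,b]$. It follows from (4.3) that if $y\ne x$ and

$$(y-x)g(x)+(\tilde y-\tilde x)\tilde g(\tilde x)=0, \tag{4.5}$$

then

$$(y-x)\bigl(g(y)-g(x)\bigr)+(\tilde y-\tilde x)\bigl(\tilde g(\tilde y)-\tilde g(\tilde x)\bigr)<0. \tag{4.6}$$

Fix a compact interval $I\subset(0,1)$ and a second one disjoint from it. By Step 1, the second contains an interior point $\tilde x$ where $\tilde g$ is differentiable and nonzero. Solving (4.5) for $\tilde y$ and using (4.6), we find $c_1,c_2>0$ such that, for all $[a,b]\subset I$ and $x,y\in(a,b)$,

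$$(y-x)\bigl(g_{ab}(y)-g_{ab}(x)\bigr)\le c_1\bigl((y-x)g_{ab}(x)\bigr)^2\quad\text{if }|(y-x)g_{ab}(x)|\le c_2. \tag{4.7}$$

Take $[a,b]=I$. As $g_{ab}$ is locally bounded, (4.7) bounds its difference quotients locally from above. By (4.4), the same holds for $\Psi$. Together with Step 1, this shows that $\Psi$ is continuous on $(0,1)$.

*Step 3: third differences.* Put

$$q_\delta(t)=\delta^{-2}\bigl(\Psi(t)-2\Psi(t+\delta)+\Psi(t+2\delta)\bigr).$$

By continuity, $\delta^2q_\delta\to0$ uniformly on $I$ as $\delta\to0$. For every positive integer $N$,

$$q_{N\delta}(t)=N^{-2}\sum_{i,j=0}^{N-1}q_\delta\bigl(t+(i+j)\delta\bigr). \tag{4.8}$$

Let $[t,t+3\delta]\subset I$ with $\delta$ small, and write $z_0=q_\delta(t)$, $z_1=q_\delta(t+\delta)$. For $(a,x,y,b)=(t,t+\delta,t+2\delta,t+3\delta)$ we have

$$g_{ab}(x)=-\tfrac\delta2(2z_0+z_1),\qquad g_{ab}(y)=-\tfrac\delta2(z_0+2z_1).$$

Hence (4.7) gives, for both $j=0$ and $j=1$,

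$$z_0-z_1\le\tfrac12c_1\delta^2(2z_0+z_1)^2\le9c_1\delta^2z_j^2+4c_1\delta^2(z_0-z_1)^2.$$

For small $\delta$ we have $4c_1\delta^2|z_0-z_1|\le\frac12$. With $c_3=18c_1$, it follows that

$$q_\delta(t)-q_\delta(t+\delta)\le c_3\delta^2\min\bigl(q_\delta(t)^2,q_\delta(t+\delta)^2\bigr). \tag{4.9}$$

Let $I'$ be obtained by removing a length $2r$ from each end of $I$, and put $B=2+16r^{-2}\max_I|\Psi|$. We claim that $|q_\delta|<B$ on $I'$ for all small $\delta$.

Suppose that $q_\delta(t)\ge B$ at some $t\in I'$. For small $\delta$, the map $z\mapsto z-c_3\delta^2z^2$ is increasing on a half-line containing all values of $q_\delta$ on $I$. Induction in (4.9) therefore gives

$$q_\delta(t+k\delta)\ge B-kc_3\delta^2B^2\ge B-1$$

as long as $t+(k+2)\delta\in I$; here we used $k\le1/\delta$. Choose $N$ with $r/2\le N\delta\le r$. Then (4.8) yields $q_{N\delta}(t)\ge B-1$, whereas $|q_{N\delta}(t)|\le B-2$ by the choice of $B$. The case $q_\delta(t)\le-B$ is excluded in the same way, moving to the left. This proves the claim.

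Consequently the right side of (4.9) is at most $c_3\delta^2B^2$ on $I'$. Let $[t,t+3u]\subset I'$ and $\delta=u/N$. By (4.8),

$$q_u(t)-q_u(t+u)\le Nc_3\delta^2B^2\to0\qquad(N\to\infty).$$

Since $I$ and $r$ are arbitrary, $\Psi$ has nonnegative third differences on $(0,1)$. Its third distributional derivative is therefore nonnegative. This means that $\Psi$ is a primitive of a convex function.

*Step 4: strictness.* If $\Psi'$ were linear on an interval, then $g_{ab}$ would be constant for every $[a,b]$ inside it. The constant is nonzero, since $g_{ab}$ has at most one zero. Nontrivial moves in two disjoint subintervals could then satisfy (4.5), and (4.6) would read $0<0$. □

The last lemma is needed because a generating function is not assumed to be convex, or even continuous.

**Lemma 5.** *Let a continuous selection rule on $\mathscr L_n$, $n\ge3$, be generated by $\Phi$. If $\mathbf v,\mathbf w\in\Delta_n$ are distinct and $\tau(\mathbf v,\mathbf w-\mathbf v)\le0$, then $\Phi(\mathbf v)<\Phi(\mathbf w)$.*

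**Proof.** The case $\tau=0$ is immediate, so let $\tau<0$. For each $\mathbf x\in[\mathbf v,\mathbf w]$, the odd continuous function $\tau(\mathbf x,\cdot)$ vanishes at some unit vector $\mathbf e\in T_n$. This vector is not parallel to $\mathbf w-\mathbf v$.

Fix $r>0$ so small that the $2r$-neighbourhood of $[\mathbf v,\mathbf w]$ in $\mathbf v+T_n$ lies in $\Delta_n$. For $\mathbf y=\mathbf x+r\mathbf e$ we have $\tau(\mathbf y,\mathbf x-\mathbf y)=1$. By uniform continuity there is a $\delta>0$, independent of $\mathbf x$ and $\mathbf e$, such that $\tau(\mathbf y,\mathbf x'-\mathbf y)>0$ whenever $\|\mathbf x'-\mathbf x\|<\delta$.

Take such an $\mathbf x'$ in $(\mathbf x,\mathbf w]$. Since $\tau(\mathbf x,\mathbf x'-\mathbf x)<0$, some $\mathbf y'$ strictly between $\mathbf x$ and $\mathbf y$ satisfies $\tau(\mathbf y',\mathbf x'-\mathbf y')=0$. Now $\mathbf x$ is selected from a chord containing $\mathbf y'$, and $\mathbf y'$ is selected from a chord containing $\mathbf x'$. Hence $\Phi(\mathbf x)<\Phi(\mathbf y')<\Phi(\mathbf x')$. Finitely many such steps lead from $\mathbf v$ to $\mathbf w$. □

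## 5. Proof of the main results

**Proof of Theorem 1.** (i) By Lemma 2, $\Pi_J$ is well defined. Its description by $D$ follows from (4.2) and antisymmetry, and consistency is clear from (2.2). A splitting does not change the curve $(F_{\mathbf v},F_{\mathbf w})$, so $R(K\mathbf v,K\mathbf w)=R(\mathbf v,\mathbf w)$ by (2.1). This gives invariance. Continuity is contained in Theorem 3(i), whose proof below uses only Lemmas 1 and 2.

(ii) Let $\Pi$ be consistent, continuous and invariant.

*Step 1: a linear functional.* Let $E$ be the space of continuous piecewise linear functions on $[0,1]$ that vanish at both ends. For $\mathbf v\in\Delta_n$ and $\mathbf h\in T_n$, let $\eta_{\mathbf v,\mathbf h}\in E$ have slope $h_i/v_i$ on $[V_{i-1},V_i]$.

Applying a splitting with $0<\theta<1$ to both $\mathbf v$ and $\mathbf h$ does not change $\eta_{\mathbf v,\mathbf h}$. By invariance, it does not change $\tau(\mathbf v,\mathbf h)$ either. Any two partitions of $[0,1]$ have a common refinement, so $\tau$ may be regarded as a function on $E\setminus\{0\}$.

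Let $P=\{\eta:\tau(\eta)>0\}$. This set is nonvoid, since a chord has only one selected point. Any finitely many elements of $E$ can be represented with a common $\mathbf v$, with $n\ge4$. By Lemma 3, therefore, $P$ is convex and meets every line of $E$ in an open subset of that line. As $0\notin P$, the algebraic separation theorem provides a linear functional $\Lambda$ on $E$ that is positive on $P$. Thus

$$\tau(\eta)>0\ \Rightarrow\ \Lambda(\eta)>0,\qquad \tau(\eta)<0\ \Rightarrow\ \Lambda(\eta)<0. \tag{5.1}$$

Put $e_t(x)=\min(x,t)-tx$ and $\Psi(t)=\Lambda(e_t)$, so that $\Psi(0)=\Psi(1)=0$. Since $\eta_{\mathbf v,\mathbf h}=\sum_i(h_i/v_i)(e_{V_i}-e_{V_{i-1}})$,

$$\Lambda(\eta_{\mathbf v,\mathbf h})=\sum_ih_i\Psi[V_{i-1},V_i]. \tag{5.2}$$

*Step 2: the hypotheses of Lemma 4.* For distinct $\mathbf v,\mathbf w\in\Delta_n$ we have

$$\tau(\mathbf v,\mathbf w-\mathbf v)+\tau(\mathbf w,\mathbf v-\mathbf w)=1.$$

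One of the two terms is positive, so (5.1) and (5.2) give (4.3).

To prove local boundedness, fix $x_0\in(0,1)$. By continuity of $\tau$, we can perturb the breakpoints of an element of $P$ to obtain an $\eta\in P$ that is linear on some $[a,b]$ with $a<x_0<b$. Represent $\eta$ with $a,x_0,b$ as consecutive partial sums. Let $\chi_x$ be the tent function supported on $[a,b]$ with peak 1 at $x$.

Again by continuity of $\tau$, there is an $\varepsilon>0$ such that $\eta\pm\varepsilon\chi_x\in P$ for all $x$ near $x_0$. Hence

$$|g_{ab}(x)|=|\Lambda(\chi_x)|\le\Lambda(\eta)/\varepsilon.$$

By (4.4), $\Psi$ is bounded near $x_0$. Lemma 4 now shows that $J=\Psi'$ exists and is strictly convex on $(0,1)$.

*Step 3: the endpoints.* Since $J$ is bounded below, $\Psi(0+)$ exists in $[-\infty,\infty)$. We show that it is 0.

Fix $\mathbf v\in\Delta_4$ and a nonzero $\mathbf h\in T_4$ with $h_1=0$ and $\Lambda(\eta_{\mathbf v,\mathbf h})=0$. By (5.1), $\mathbf v$ is selected from the chord $L=\{\mathbf v+t\mathbf h\}\cap S_4$. Scale $\mathbf h$ so that $|t|\le1$ on $L$. The function $\varphi(t)=\Lambda(\eta_{\mathbf v+t\mathbf h,\mathbf h})$ is continuous near 0, and $\varphi(0)=0$.

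For small $\varepsilon>0$, form a chord $L_\varepsilon\subset S_5$ by replacing the first component of $\mathbf v+t\mathbf h\in L$ with the pair

$$(z,\ v_1-z),\qquad z=\varepsilon(2+t).$$

As $\varepsilon\to0$, these chords converge to the image of $L$ under a splitting with $\theta=0$. By continuity and invariance, the parameter $t_\varepsilon$ of $\Pi(L_\varepsilon)$ tends to 0.

At the point of $L_\varepsilon$ with parameter $t$ near 0, expression (5.2) in the direction of increasing $t$ equals

$$\varphi(t)+\varepsilon\left(\frac{\Psi(z)}z-\frac{\Psi(v_1)-\Psi(z)}{v_1-z}\right).$$

By (5.1), this is positive for $t<t_\varepsilon$ and negative for $t>t_\varepsilon$. Its limit as $\varepsilon\to0$ is $\varphi(t)+\Psi(0+)/(2+t)$. This limit is therefore nonnegative for small $t<0$ and nonpositive for small $t>0$. Letting $t\to0$ gives $\Psi(0+)=0$.

The same argument at the last cell gives $\Psi(1-)=0$. Hence $J$ is integrable and $\Psi(t)=\int_0^tJ$. So $J$ is a score function, and $R_\Psi(\mathbf v,\mathbf w)=R(\mathbf v,\mathbf w)$ for $\mathbf v\in\Delta_n$.

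*Step 4: identification of the rule.* Suppose that $\mathbf v=\Pi(L)$ and $\mathbf w=\Pi_J(L)$ differ for some $L$. Both rules are consistent, so we may replace $L$ by the chord through $\mathbf v$ and $\mathbf w$. Both are invariant, so we may delete the components that vanish throughout this chord.

Then $\mathbf m=\frac12(\mathbf v+\mathbf w)$ has positive components, and $\tau(\mathbf m,\mathbf v-\mathbf m)=1$. By (5.1) and (5.2), $D(\mathbf v,\mathbf w)=2R(\mathbf m,\mathbf v)>0$. But $D(\mathbf w,\mathbf v)>0$ by part (i), a contradiction.

(iii) The "if" part is clear. Conversely, for the rule $\Pi_J$ the sign of $\tau(\mathbf v,\mathbf h)$ equals that of

$$\sum_ih_is_i(\mathbf v)=\int_0^1J(t)\,\eta_{\mathbf v,\mathbf h}'(t)\,dt.$$

For $\tau=0$ this follows from (2.2), and for $\tau\ne0$ from (2.2) and Lemma 1. So the rule determines the functional $\eta\mapsto\int J\eta'$ up to a positive factor. Since $\eta'$ ranges over all step functions of integral 0, that functional determines $J$ up to an additive constant. □

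**Proof of Theorem 2.** By Theorem 1, $\Pi=\Pi_J$. By invariance, it suffices to treat $n=6$. Let

$$\mathbf p^1=(0,0,1,0),\qquad \mathbf p^2=(\tfrac25,0,0,\tfrac35),\qquad \mathbf p^3=(0,\tfrac35,0,\tfrac25).$$

The antisymmetric form

$$B(\mathbf p,\mathbf q)=2\int F_{\mathbf p}\,d(F_{\mathbf q}-F_{\mathbf p})=\sum_{i<j}(p_iq_j-p_jq_i)$$

takes the positive values $\frac15,\frac1{25},\frac15$ at $(\mathbf p^1,\mathbf p^2)$, $(\mathbf p^2,\mathbf p^3)$, $(\mathbf p^3,\mathbf p^1)$.

Choose $x\in(0,1)$ where $J'(x)$ exists and is nonzero, and put $\mathbf v^k=(x,\varepsilon\mathbf p^k,1-x-\varepsilon)$. None of the three supports contains another, so the segments joining these vectors are chords. As $\varepsilon\to0$,

$$R(\mathbf v^k,\mathbf v^l)=\varepsilon\int J(x+\varepsilon F_{\mathbf p^k})\,d(F_{\mathbf p^l}-F_{\mathbf p^k})=\tfrac12\varepsilon^2J'(x)B(\mathbf p^k,\mathbf p^l)+o(\varepsilon^2).$$

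For small $\varepsilon$, this is negative for all three consecutive pairs in one of the two cyclic orders. Finally, $R(\mathbf v^k,\mathbf v^l)<0$ implies $\Pi_J([\mathbf v^k,\mathbf v^l])=\mathbf v^k$, by (2.2). □

**Proof of Theorem 3.** (i) First we show that $D$ is uniformly continuous, uniformly in $n$. Write $D(\mathbf v,\mathbf w)=\int J(M)\,dH$, where $M=\frac12(F_{\mathbf v}+F_{\mathbf w})$ and $H=F_{\mathbf v}-F_{\mathbf w}$. Since $|dH|\le2\,dM$, replacing $J$ by a polynomial $p$ changes $D$ by at most $2\int_0^1|J-p|$.

Move both arguments by at most $\delta$ in the distance $d$, and call the new functions $\tilde M,\tilde H$. Then

$$\int p(M)\,dH-\int p(\tilde M)\,d\tilde H=\int\bigl(p(M)-p(\tilde M)\bigr)d\tilde H-\int(H-\tilde H)p'(M)\,dM,$$

which is at most $4\delta\max_{[0,1]}|p'|$ in absolute value. Thus $D$ changes by at most

$$\kappa(\delta)=4\inf_p\Bigl(\int_0^1|J-p|+\delta\max_{[0,1]}|p'|\Bigr),$$

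and $\kappa(\delta)\to0$ as $\delta\to0$.

Now let $d_H(C,C')\le\delta$, $\mathbf v=\Pi_J(C)$ and $\mathbf v'=\Pi_J(C')$. Choose $\mathbf w\in C$ within $\delta$ of $\mathbf v'$, and $\mathbf w'\in C'$ within $\delta$ of $\mathbf v$. Applying (4.2) to both sets gives

$$2\,\omega\bigl(\tfrac12d(\mathbf v,\mathbf w)\bigr)\le D(\mathbf v,\mathbf w)\le D(\mathbf w',\mathbf v')+\kappa(\delta)\le\kappa(\delta).$$

As $d(\mathbf v,\mathbf v')\le d(\mathbf v,\mathbf w)+\delta$, the first assertion follows.

For Mood's function, $\omega(r)=r^3/3$ and $\int_0^1|J'|=\frac12$. Integration by parts in (2.1) gives $R(\mathbf v,\mathbf v')\le R(\mathbf v,\mathbf w)+\delta/2\le\delta/2$. Likewise $R(\mathbf v',\mathbf v)\le\delta/2$. Lemma 1 now yields (3.1).

(ii) For bounded $n$, two singletons at distinct vertices suffice if $c$ is large. So let $n$ be large, and let $N$ be the largest integer with $2\cdot4^N\le n$. Passing to a face of $S_n$, we may assume that $n=2\cdot4^N$. Put $\sigma=1/(2N+6)$. All constants in the $O$-terms below are absolute.

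Let $A$ and $B$ be the left and right halves of the set of cells. A *block* is a set of consecutive cells obtained from $A$ or $B$ by zero or more halvings. Let $\mathbf u_I$ be the uniform distribution on the block $I$. A *state* is a vector

$$\mathbf z=3\sigma(\mathbf u_A+\mathbf u_B)+a\mathbf u_I+a'\mathbf u_{I'}\in\Delta_n,$$

where $I,I'$ are blocks in different halves, $a,a'\ge0$ and $a+a'=2N\sigma$.

We define a move from $\mathbf z$ when $a\ge N\sigma$ and $|I|\ge2$. It has a parameter $\lambda$, which may equal $\sigma$ if $a'\ge\sigma$, and may equal $-\sigma$ if $I'$ is $A$ or $B$. Name the two halves $I_0,I_1$ of $I$ so that

$$\tau(\mathbf z,\mathbf e)\le0,\qquad \mathbf e=\tfrac12(\mathbf u_{I_0}-\mathbf u_{I_1}).$$

The move leads to the state

$$\mathbf z'=3\sigma(\mathbf u_A+\mathbf u_B)+(a+\lambda)\mathbf u_{I_0}+(a'-\lambda)\mathbf u_{I'}.$$

With each move we associate two nearby chords. The first is $L=\{\mathbf z+t\mathbf e:|t|\le t_0\}$, where $t_0\in[a,a+3\sigma]$ is the mass of $I$ under $\mathbf z$. The second, $L'$, is the chord through $\mathbf y=\mathbf z+\frac a2\mathbf e$ and $\mathbf z'$. It lies on the line

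$$\mathbf q(t)=\mathbf z+t\mathbf e+\lambda(2t/a-1)(\mathbf u_{I_0}-\mathbf u_{I'}),\qquad \mathbf q(a/2)=\mathbf y,\quad \mathbf q(a)=\mathbf z'.$$

The vector $\mathbf q(t)$ is constant on each of $I_1,I_0,I'$ and agrees with $\mathbf z$ elsewhere. If $m$ denotes the mass of $I'$ under $\mathbf z$, the masses of these three blocks under $\mathbf q(t)$ are

$$\tfrac12(t_0-t),\qquad \tfrac12(t_0+t)+\lambda(2t/a-1),\qquad m-\lambda(2t/a-1).$$

Since $a\ge N\sigma=\frac12-3\sigma$, the first two vanish at $a+O(\sigma)$ and $-a+O(\sigma)$, respectively. The third is nonnegative for $|t|\le a$, because $m\ge\sigma$ if $\lambda=\sigma$, and $m\ge3\sigma$ if $\lambda=-\sigma$. Thus the parameter interval of $L'$ has endpoints $\pm a+O(\sigma)$. On this interval $\|\mathbf q(t)-\mathbf z-t\mathbf e\|=O(\sigma)$, and therefore

$$\rho_H(L,L')=O(\sigma)=O(1/\log n).$$

It suffices to show that $d(\Pi(L),\Pi(L'))\ge1/9$ for some move. Suppose not, and let $\Phi$ generate $\Pi$. For any move, write $\Pi(L)=\mathbf z+t^*\mathbf e$ with $t^*\le0$, and $\Pi(L')=\mathbf q(t')$. The largest absolute partial sum of $\mathbf e$ is $\frac12$. If $t'\ge a/2$, we would therefore have

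$$d(\Pi(L),\Pi(L'))\ge\tfrac12(t'-t^*)-O(\sigma)\ge\tfrac18-O(\sigma)>\tfrac19.$$

Hence $t'<a/2$. Lemma 5, applied to $L$ and then to $L'$, gives $\Phi(\mathbf z)<\Phi(\mathbf y)<\Phi(\mathbf z')$. So every move increases $\Phi$.

Let $M_A$ be the maximum of $\Phi$ over the finitely many states with $a=2N\sigma$, $I\subset A$ and $|I|=2^N$. Define $M_B$ similarly. Start at a state attaining $M_A$, with $I'=B$, and make $N$ moves with $\lambda=-\sigma$. Both weights then equal $N\sigma$, and the block in the right half is still $B$. Now exchange the roles of the two blocks and make $N$ moves with $\lambda=\sigma$.

The final state has weight $2N\sigma$ on a block of $2^N$ cells in $B$. Thus $M_A<M_B$. The same argument with the halves interchanged gives $M_B<M_A$, a contradiction.

(iii) Let $H$ denote entropy. We use two standard facts [Cover and Thomas (2006), Sections 11.6 and 17.3]. First, $\|\mathbf v-\mathbf w\|\le\delta\le\frac12$ implies $|H(\mathbf v)-H(\mathbf w)|\le\beta$, where $\beta=\delta\log(n/\delta)$. Second, if $\mathbf v$ maximizes $H$ on a closed convex set containing $\mathbf w$, then $H(\mathbf v)-H(\mathbf w)\ge\frac12\|\mathbf v-\mathbf w\|^2$.

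Let $\mathbf v,\mathbf v'$ be the maximizers on $L,L'$. Choose $\mathbf w\in L$ and $\mathbf w'\in L'$ within $\ell_1$-distance $\delta$ of $\mathbf v'$ and $\mathbf v$, respectively. Then

$$H(\mathbf w)\ge H(\mathbf v')-\beta\ge H(\mathbf w')-\beta\ge H(\mathbf v)-2\beta.$$

Hence $\|\mathbf v-\mathbf w\|\le2\sqrt\beta$, and the assertion follows. □

**Proof of Theorem 4.** By Theorem 1, only rank rules need be considered. For $0<c<1$, the function $J^c(t)=J(c+(1-c)t)$ is a score function, and (2.1) gives

$$\Pi_J(U_cL)=U_c\Pi_{J^c}(L).$$

Put $k(x)=J(1-x)$. By Theorem 1(iii), truncation invariance is equivalent to

$$k(\lambda x)=a(\lambda)k(x)+b(\lambda),\qquad 0<\lambda,x<1, \tag{5.3}$$

with $a(\lambda)>0$. The listed functions are score functions satisfying (5.3).

Conversely, (5.3) gives $\lambda k'(\lambda x)=a(\lambda)k'(x)$ for the right derivative $k'$. A zero of $k'$ would make $k'$ vanish on an interval, contrary to strict convexity. So $k'$ has no zero, and the same identity shows that its sign is constant.

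The function $u(t)=\log|k'(e^{-t})|$, $t>0$, is therefore monotone, and $u(t+s)-u(t)$ depends only on $s$. Hence $u$ is affine, that is, $k'(x)=\gamma x^{\alpha-1}$ for some $\gamma$ and $\alpha$. Strict convexity means $\gamma(\alpha-1)>0$, and integrability means $\alpha>-1$. Thus $J$ equals $J_\alpha$ up to a positive factor and an additive constant. □
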